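# Approximating Continuous-Time Service Network Design with Holding Costs on Designated Routes: Rounding, Integrality Gap, and Hardness

Claude

*Autonomous unpublished manuscript*

In the continuous-time service network design problem with holding costs (CTSNDP-HC), shipments wait at terminals in order to share vehicles, and they pay for the wait. We study the strength of its time-indexed formulation, and its approximability, when each shipment has a designated route. Holding rates may vary arbitrarily with the shipment and the terminal. Two quantities govern the answer. The flexibility $F$ is the largest slack of a shipment, in integer time units. The synchronization number $\sigma$ measures how many departures per arc the routes need if time windows are ignored and nothing waits en route.

We prove that the integrality gap is $O(\sigma\log\log F)$. For every system of routes, its worst case is at least $\sigma/2$ once $F$ reaches the longest transit time. Given a suitable timetable, a randomized polynomial algorithm attains the upper bound. This yields an $O(\log\log F)$-approximation on oriented trees and two-way lines, and an $O(\log n\log\log F)$-approximation for shortest-path routes in $n$-terminal networks of bounded treewidth. The dependence of the gap on $F$ is tight. Even with $\sigma=1$ and no holding costs, the gap can be $\Omega(\log\log F)$, and approximation within $(\log\log F)^{1/2-o(1)}$ is NP-hard.

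*Key words*: service network design; holding costs; time-indexed formulations; approximation algorithms; integrality gap

## 1. Introduction

Consolidation carriers save money by timing shipments so that they travel together. The continuous-time service network design problem of Boland et al. (2017) models this decision. Shu et al. (2024) added the cost of the waiting that consolidation causes, and gave an exact algorithm for the resulting CTSNDP-HC.

The data are a network $\mathcal D=(\mathcal N,\mathcal A)$ and a set $\mathcal K$ of commodities. Arc $a$ has a positive integer travel time $\tau_a$. Any number of vehicles can be dispatched on it at any time, each with capacity $u_a>0$ and cost $f_a\ge0$. Commodity $k$ has an unsplittable demand $q^k>0$, an integer release time $e^k$ and an integer deadline $l^k$. Each unit of it costs $c^k_a\ge 0$ on arc $a$, and $h_i^k\ge0$ per unit of time spent at terminal $i$. The goal is to minimize the total fixed, flow and holding cost.

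### 1.1. The CTSNDP-HC on designated routes

With free routing, the problem inherits the Label Cover hardness of directed Steiner forest (Dodis and Khanna 1999), which has nothing to do with time. We isolate the temporal decisions by giving each commodity a designated route, or a short list of candidates, as in Hewitt (2019) and Van Dyk and Koenemann (2023).

These are also the decisions that holding costs mainly affect. In Table 8 of Shu et al. (2024), accounting for holding costs changes the routes of at most 3.3% of the commodities on average in each instance class. It changes the schedules of a further 21% to 48%.

### 1.2. Network structure and flexibility

Shu et al. (2024) found experimentally that the difficulty of an instance, and the effect of holding costs, depend on the connectivity of the network and on the flexibility of the shipments. We ask how network structure and flexibility govern the problem in the worst case.

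A small example shows which structure matters. Take two inbound arcs and two outbound arcs, and join inbound arc $i$ to outbound arc $j$ by a link with travel time $\tau_{ij}$. Suppose that each of these four arcs is to have a single departure. The four routes can then all be run without waiting if and only if $\tau_{11}+\tau_{22}=\tau_{12}+\tau_{21}$. Otherwise, someone waits or another vehicle is needed. The synchronization number $\sigma$, defined in §3.3, measures this obstruction.

### 1.3. Contributions of this paper

Logarithms are to base 2. For designated routes, we prove the following.

- **A rounding theorem.** The time-indexed formulation has integrality gap at most $\sigma(16\log\log F+35)$. The rounding meets all deadlines and capacities, allows arbitrary holding rates, and takes polynomial time once a timetable is given (Theorems 1 and 2).
- **A lower bound for every route system.** The worst-case gap is at least $\sigma/2$ whenever $F$ is at least the longest transit time (Theorem 2). This dependence on $\sigma$ is caused by holding costs. On three-leg routes the gap is at most 4 without them, and can be $\Omega(F^{1/8})$ with them (Proposition 2).
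- **Tightness in the flexibility.** Over route systems with $\sigma=1$, the worst-case gap is $\Theta(\log\log F)$ (Theorem 3).
- **Hardness.** Even for $\sigma=1$, there is no constant-factor approximation unless P = NP (Theorem 4).

We review earlier work in §2 and set up the model in §3. The algorithm is in §4, the lower bounds in terms of $F$ are in §5, and §6 concludes. All proofs are in §EC.1.

## 2. Related works

### 2.1. Exact methods

The leading exact methods use dynamic discretization discovery (Boland et al. 2017, Marshall et al. 2021, Van Dyk and Koenemann 2023, Helber et al. 2026). Shu et al. (2024) extended this approach to holding costs. These methods solve a sequence of integer programs and carry no polynomial-time guarantee. We use one result from this literature, Proposition 1 of Shu et al. (2024): with integer time data, some optimal solution has integer departure times.

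### 2.2. Approximation algorithms

Constant factors are known for several rooted networks. These include in-trees with deadlines and free storage (Becchetti et al. 2009), assembly systems (Levi et al. 2006), and one warehouse with many retailers (Levi et al. 2008). For distribution trees with $k$ echelons, Stauffer (2018) obtains a factor of $2k-1$, and $k$ for monotone holding rates.

The closest result is the $O(\log\log\min\{N,T\})$-approximation of Bosman and Olver (2020) for submodular joint replenishment with $N$ items and $T$ periods. It improves on Nagarajan and Shi (2016); see Levi et al. (2026) for recent special cases. In that problem each demand is served at a single time, which corresponds roughly to our case $\sigma=1$ with intermediate waiting forbidden. Here a shipment needs an ordered sequence of departure times and pays a separate rate for each gap between them. To our knowledge, no sublogarithmic guarantee was known for this setting.

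Some of our ingredients are borrowed.

- Rounding by quantiles and randomly shifted grids are standard.
- Dyadic dispatch times are used by Becchetti et al. (2009), and dyadic decompositions by Bosman and Olver (2020).
- The nested halving in §5.2 adapts a lower-bound idea from differential privacy (Cohen et al. 2024).
- The decoding of short label lists in Theorem 4 follows the set cover reductions of Lund and Yannakakis (1994) and Feige (1998).

## 3. Modeling the CTSNDP-HC on designated routes

### 3.1. Representing feasible solutions

A *route system* $\mathcal P$ is a finite set of elementary directed paths, together with their travel times. In an instance on $\mathcal P$, commodity $k$ follows a given route $P^k=(a_1,\dots,a_\eta)\in\mathcal P$. A *schedule* for $k$ is an integer vector of departure times with
$$e^k\le t_{a_1},\qquad t_{a_n}+\tau_{a_n}\le t_{a_{n+1}}\quad(n<\eta),\qquad t_{a_\eta}+\tau_{a_\eta}\le l^k .$$
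The slacks of these inequalities are the waiting times at the $\eta+1$ terminals of the route. The holding cost $H^k(t)$ is their sum, weighted by the values $q^kh^k_i$.

The total slack $l^k-e^k-\tau(P^k)\ge0$ is the *flexibility* of $k$. Throughout, $F\ge4$ is an integer upper bound on all flexibilities.

A solution gives each commodity a schedule $t^k$, and costs
$$\sum_{a}f_a\sum_t\Big\lceil \sum_{k:\,t^k_a=t}q^k/u_a\Big\rceil+C+\sum_kH^k(t^k),$$
where the flow cost $C\ge0$ is a constant. The optimal value is OPT. By the result quoted in §2.1, it is also the continuous-time optimum.

### 3.2. The time-indexed relaxation

A unit flow along a time-expanded route decomposes into a probability distribution over schedules. The linear relaxation of the time-indexed formulation can therefore be written with random schedules $X^k$ and vehicle counts $y_a(t)\ge0$:
$$\mathrm{LP}=\min\ \sum_af_a|y_a|+C+\sum_k\mathbb E\,H^k(X^k)\tag{1}$$
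$$\text{s.t.}\qquad \Pr[X^k_a=t]\le y_a(t),\qquad \sum_{k:\,a\in P^k}q^k\Pr[X_a^k=t]\le u_ay_a(t).\tag{2}$$
Here $|y|=\sum_ty(t)$, and we write $y(I)=\sum_{t\in I}y(t)$. The first inequalities in (2) are the usual linking constraints.

Let $\Gamma(\mathcal P,F)$ be the supremum of OPT/LP over instances on $\mathcal P$ with flexibility at most $F$ and $\mathrm{LP}>0$.

### 3.3. Timetables and the synchronization number

A *timetable* $\varphi$ assigns an integer start time $\varphi_P$ to each route, with no regard to time windows. The *phase* of $P$ on an arc $a\in P$ is $\varphi_P$ plus the travel time of the part of $P$ before $a$. Let $\nu_a(\varphi)$ be the number of distinct phases on $a$. The *width* of $\varphi$ is $\max_a\nu_a(\varphi)$. The *synchronization number* is
$$\sigma(\mathcal P)=\min\ \max_a\mathbb E\,\nu_a(\varphi),$$
where the minimum is over probability distributions on timetables. It is at most the width of any single timetable.

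**Proposition 1.** *A timetable of the following width can be found in polynomial time.*

*(i) Width 1, if there are integers $\pi_i$ with $\tau_{ij}=\pi_j-\pi_i$ on all arcs, or if the network is a two-way line. The first case includes every oriented forest.*

*(ii) Width at most $2p$, if the routes are shortest-time paths and each visits one of $p$ given hubs.*

*(iii) Width at most $2(\mathrm{tw}+1)(\log|\mathcal N|+1)$, if the routes are shortest-time paths and a tree decomposition of width $\mathrm{tw}$ of the underlying graph is given.*

*Proof.* See §EC.1.1. □

Fix a timetable $\varphi$. Split each arc into *lanes*, one per phase, each with the cost and capacity of the arc. A commodity uses the lane of its route's phase, and its *reduced time* there is its departure time minus that phase.

Put $\hat e^k=e^k-\varphi_{P^k}$ and $\hat l^k=l^k-\varphi_{P^k}-\tau(P^k)$. In reduced times, a schedule is a sequence
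$$\hat e^k=s_0\le s_1\le\dots\le s_\eta\le s_{\eta+1}=\hat l^k,\tag{3}$$
and its waiting times are the differences $s_{n+1}-s_n$. Let $\mathrm{LP}_\varphi$ be (1)–(2) with lanes in place of arcs.

**Lemma 1.** *If $\varphi$ is random and $\mathbb E\,\nu_a(\varphi)\le\bar\sigma$ for all $a$, then $\mathbb E\,\mathrm{LP}_\varphi\le\bar\sigma\,\mathrm{LP}$. For each $\varphi$, the program $\mathrm{LP}_\varphi$ has an optimal solution that uses only the reduced times in $\{\hat e^k,\hat l^k:k\in\mathcal K\}$, and so it can be solved in polynomial time.*

*Proof.* See §EC.1.2. □

## 4. An approximation algorithm for the CTSNDP-HC

Sending every commodity at a common random quantile of its fractional departure times preserves (3) and the expected holding cost. However, it may destroy all consolidation. We need a rule that also maps the many distributions on one lane to few times.

### 4.1. Selecting a departure time

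Set
$$D=\lfloor\log F\rfloor+2,\qquad \kappa=\lfloor\log D\rfloor,\qquad N=4(\kappa+1),$$
so that $2^D>2F$. A *profile* is an integer vector $p=(p_0\le\dots\le p_{N-1})$ with $p_{N-1}-p_0\le F$. It will list equally spaced quantiles of a departure time. For $0\le r\le\kappa$, write
$$p^-_r=p_{\kappa-r},\qquad p_r^+=p_{N-1-\kappa+r}.$$
The interval $[p_0^-,p_0^+]$ is the *core* of $p$.

A *cell* is an open interval $(m2^j,(m+1)2^j)$ with $m\in\mathbb Z$ and $0\le j\le D$. The cells form binary trees whose roots have length $2^D$. For a cell $I$ of length at least 2, let $s_I$ be its midpoint, and define
$$r^+(I)=\mathrm{val}(1+\text{number of left steps from the root to }I),$$
$$r^-(I)=\mathrm{val}(1+\text{number of right steps from the root to }I).$$
Here $\mathrm{val}(x)$ is the exponent of 2 in $x$. Both values lie in $\{0,\dots,\kappa\}$.

**Algorithm 1: Computing $M(p)$**

1. If the core contains a multiple of $2^D$, return it. Otherwise let $I$ be the root that contains the core.
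2. If $p^+_{r^+(I)}<s_I$, replace $I$ by its left child and repeat this step. If $p^-_{r^-(I)}>s_I$, replace $I$ by its right child and repeat this step. Otherwise return $s_I$.

The core always lies in the current cell. Cells of length 1 contain no integer, so the algorithm terminates.

With constant thresholds $r^\pm$, the algorithm would return the most divisible integer of an interval, and different profiles could stop at each of the $D$ cells of one path. The varying thresholds make repeated stops along a path consume fractional vehicles.

Let $M_\xi(p)=M(p+\xi\mathbf 1)-\xi$. A finitely supported function $y\ge0$ on $\mathbb Z$ *supports* $p$ if $y([p_j,p_{j'}])\ge(j'-j)/N$ for all $j<j'$.

**Lemma 2.** *The following hold for profiles $p$ and $p'$.*

*(i) For every integer $\xi$, we have $p_0\le M_\xi(p)\le p_{N-1}$, and $p\le p'$ implies $M_\xi(p)\le M_\xi(p')$.*

*(ii) If $p\le p'$ and $\xi$ is uniform on $\{0,\dots,2^D-1\}$, then $\mathbb E[M_\xi(p')-M_\xi(p)]\le\max_j(p'_j-p_j)$.*

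*(iii) For every $\xi$ and $y$, the map $M_\xi$ takes at most $(4N+2)|y|$ values on the set of all profiles supported by $y$.*

*Proof.* See §EC.1.3. □

The three parts control feasibility, holding cost and fixed cost, respectively.

### 4.2. Computing a feasible solution

The quantile function of an integer random variable $X$ is $Q(\theta)=\min\{s:\Pr[X\le s]\ge\theta\}$, for $0<\theta\le1$.

**Algorithm 2: Rounding the relaxation**

1. Solve $\mathrm{LP}_\varphi$. Let $Q^k_n$ be the quantile function of the reduced time of commodity $k$ on its $n$-th leg.
2. Draw $\theta$ uniformly from $(0,1/N]$ and, independently, $\xi$ uniformly from $\{0,\dots,2^D-1\}$.
3. Form the profiles $p^{k,n}=(Q^k_n(\theta+j/N))_{j=0}^{N-1}$. Dispatch $k$ on its $n$-th leg at reduced time $M_\xi(p^{k,n})$.

Write $\rho(F)=16\log\log F+35$.

**Theorem 1.** *Given an instance with designated routes and flexibility at most $F$, and a timetable $\varphi$, Algorithm 2 returns in polynomial time a feasible solution of expected cost at most $\rho(F)\,\mathrm{LP}_\varphi$. If $\varphi$ has width $\bar\sigma$, this is at most $\bar\sigma\rho(F)\,\mathrm{OPT}$.*

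**Corollary 1.** *Suppose that each commodity may choose among at most $m$ feasible routes of $\mathcal P$, each leaving flexibility at most $F$. Given a timetable of width $\bar\sigma$, there is a randomized polynomial $m\bar\sigma\rho(F)$-approximation.*

*Proof.* See §EC.1.4 for both statements. □

Proposition 1 now gives the ratios stated in the abstract. In an oriented forest the routes are forced, so there the result applies to the CTSNDP-HC without any restriction on routing.

### 4.3. The gap of an arbitrary route system

**Theorem 2.** *Every route system satisfies $\Gamma(\mathcal P,F)\le\sigma(\mathcal P)\rho(F)$. If $F\ge\max_{P\in\mathcal P}\tau(P)$, then also $\Gamma(\mathcal P,F)\ge\sigma(\mathcal P)/2$.*

*Proof.* See §EC.1.5. □

The next result shows that holding costs are responsible for this lower bound. Its first part is a routine quantile argument, included for contrast.

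**Proposition 2.** *(i) If all holding rates are zero and the designated routes have at most $L$ legs, then $\mathrm{OPT}\le(L+1)\mathrm{LP}$.*

*(ii) For each $n\ge2$ there is a system $\mathcal P$ of $n^2$ three-leg routes with $\Gamma(\mathcal P,n^8+3)\ge n/8$. Each route is the only path between its endpoints.*

*Proof.* See §EC.1.6. □

In particular, origin–destination cuts of size one do not by themselves make the relaxation strong.

## 5. Lower bounds in terms of flexibility

### 5.1. A batching problem

A *batching instance* consists of:

- a finite partially ordered set $Z$ of jobs;
- integer windows $[e_z,l_z]\subseteq[0,T]$, with $T\ge1$, whose endpoints are both nondecreasing along the order;
- a finite family of groups $G\subseteq Z$ with weights $f_G\ge0$.

A *timing* is an order-preserving map $M:Z\to\mathbb Z$ with $M(z)\in[e_z,l_z]$. It costs $\sum_Gf_G|M(G)|$, and $\mathrm{OPT}_B$ is the least cost. The *fractional cost* of a random timing $X$ is $\sum_Gf_G\sum_t\max_{z\in G}\Pr[X(z)=t]$.

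**Lemma 3.** *Each batching instance can be converted into an instance with designated routes, a timetable of width 1, flexibility at most $T$ and zero holding rates, such that*
$$\mathrm{OPT}_B/2\le\mathrm{OPT}\le\mathrm{OPT}_B$$
*and LP is at most the fractional cost of any random timing. For fixed $T$, the conversion takes polynomial time.*

*Proof.* See §EC.1.7. □

### 5.2. Forcing distinct departures

Fix a finite nonempty set $R$ and integers $n\ge2$ and $m\ge1$. From here on, let
$$D=2^{n+1}-1,\qquad B=8mD(D+1)^{|R|},\qquad T=B^D.$$
Then
$$\log\log T\le n+O(\log(n|R|m)).\tag{4}$$
A *rule* is a timing of $\{0,\dots,T\}^R$, where the order is coordinatewise and $z$ has window $[\min_rz_r,\max_rz_r]$.

A random *ladder* is built as follows. Draw $\omega$ uniformly from $\{0,\dots,T-1\}$, and let $\omega_j=B^j\lfloor\omega/B^j\rfloor$. Thus $\omega=\omega_0\ge\omega_1\ge\dots\ge\omega_D$.

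Start from $(\alpha_1,\beta_1]=(0,D]$. For $i=1,\dots,n$, an independent fair coin selects $(\alpha_{i+1},\beta_{i+1}]$ as one of the two halves of $(\alpha_i,\beta_i-1]$. Hence $\beta_i-\alpha_i=2^{n+2-i}-1$. The $i$-th *rung* is the time $s_i=\omega_{\beta_i-1}$, and $s_1\le\dots\le s_n\le\omega$.

A *play* against a rule $M$ starts from $z=\omega\mathbf 1$, with all coordinates *open*. Step $i=1,\dots,n$ has two parts.

1. The play chooses a possibly empty set of open coordinates, without seeing coins $i,\dots,n$. It *proposes* the vector $z'$ obtained from $z$ by lowering these coordinates to $s_i$.
2. If $M(z')\ge\omega_{\alpha_i}$, the proposal is *accepted*: $z$ becomes $z'$ and the chosen coordinates close. Otherwise it is *rejected*, and nothing changes.

**Lemma 4.** *For any rules $M_1,\dots,M_m$, there is a set of good values of $\omega$, of probability at least $3/4$, with the following property. Fix a good $\omega$, and run one play against each rule on the same ladder. Then:*

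*(i) every play ends with an open coordinate;*

*(ii) the expected number of distinct values that the rules take on their proposals is at least half the expected number of steps at which some proposal is rejected.*

*Proof.* See §EC.1.8. □

### 5.3. Integrality gap and hardness

**Theorem 3.** *As $F\to\infty$, there are instances with designated routes, $\sigma=1$, flexibility at most $F$ and zero holding rates for which*
$$\mathrm{OPT}/\mathrm{LP}\ge(1/32-o(1))\log\log F.$$

*Proof.* See §EC.1.9. □

With Theorem 2, this shows that the worst-case gap for $\sigma=1$ is $\Theta(\log\log F)$, both with and without holding costs.

**Theorem 4.** *There is a constant $c>0$ such that, for every sufficiently large fixed $F$, it is NP-hard to approximate OPT within*
$$c\sqrt{\log\log F/\log\log\log F}$$
*on instances with designated routes, a given timetable of width 1, flexibility at most $F$ and zero holding rates.*

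*Proof.* See §EC.1.10. □

## 6. Conclusions

On designated routes, network structure and flexibility enter the worst-case behavior of the CTSNDP-HC at very different rates. Holding costs expose the relaxation to a loss linear in the synchronization number. Flexibility adds at most a factor of order $\log\log F$, and some synchronized systems do incur this factor. These are statements about growth rates: the constants are not optimized, and we report no experiments.

We leave three questions open. The hardness bound is roughly the square root of the algorithmic one. We show that the factors $\sigma$ and $\log\log F$ are each necessary, but not that their product is. Finally, we construct narrow timetables only for the classes in Proposition 1.

## EC.1. Proof of statements

### EC.1.1. Proof of Proposition 1

(i) Start each route at the potential $\pi$ of its origin. Every route then has phase $\pi_i$ on arc $(i,j)$. Potentials, when they exist, are found by a graph search, and in an oriented forest they always exist. On a two-way line an elementary route keeps its direction, so the two directions can be treated separately.

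(ii) Assign each route to a hub $v$ that it visits, and start it so that it is at $v$ at time 0. Subpaths of shortest paths are shortest, so its phase on $(i,j)$ is $-\mathrm{dist}(i,v)$ or $\mathrm{dist}(v,i)$. Each hub therefore contributes at most two phases to an arc.

(iii) Some bag separates the graph into components with at most half of the nodes each. Remove this bag and recurse on the components. There are at most $\log|\mathcal N|+1$ levels.

Assign each route to a node that it visits in the first separator it meets, and time it as in (ii). The route lies inside the component from which that separator was removed. An arc lies in at most one component per level, so it receives at most $2(\mathrm{tw}+1)$ phases per level. □

### EC.1.2. Proof of Lemma 1

Take an optimal solution of (1)–(2), and copy $y_a$ to every lane of $a$. This is feasible for $\mathrm{LP}_\varphi$. It multiplies the fixed cost of $a$ by $\nu_a(\varphi)$ and leaves the other costs unchanged. Since $\bar\sigma\ge1$, the first claim follows.

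Let $E=\{\hat e^k,\hat l^k:k\in\mathcal K\}$. Take an optimal solution $(X,y)$ of $\mathrm{LP}_\varphi$ in reduced times, with $y$ vanishing outside $[\min E,\max E]$. Let $\zeta$ be uniform on $(0,1)$ and independent of $X$.

Define a map $\psi_\zeta$ that fixes $E$, as follows. A time $t$ between consecutive points $s<s'$ of $E$ goes to $s'$ if $(t-s)/(s'-s)\ge\zeta$, and to $s$ otherwise. This map is nondecreasing, and $\mathbb E\,\psi_\zeta(t)=t$. Applying it to all reduced times therefore preserves (3) and all expected waiting times.

On each lane $b$, put $y'_b(s)=\sum_t\Pr[\psi_\zeta(t)=s]\,y_b(t)$. The departure distributions undergo the same nonnegative linear map, so (2) still holds, and $|y_b'|=|y_b|$. The program restricted to $E$ is a flow LP with at most $2|\mathcal K|$ times per lane. □

### EC.1.3. Proof of Lemma 2

By translation, it suffices to prove (i) and (iii) for $\xi=0$.

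(i) A returned point lies in the core or in $[p^-_{r^-(I)},p^+_{r^+(I)}]$, and hence in $[p_0,p_{N-1}]$.

Let $x$ be a multiple of $2^D$. The core contains at most one such point. Thus $M(p)<x$ exactly when $p_0^+<x$, and $M(p)>x$ exactly when $p_0^->x$. The outcome of Step 1 can therefore only move to the right when $p$ increases. The same holds at each cell for the ordered outcomes "left", "stop" and "right". So if the runs for $p\le p'$ ever differ, the first difference gives $M(p)<M(p')$.

(ii) The function $\xi\mapsto M_\xi(p)$ has period $2^D$, and $M_\xi(p+\Delta\mathbf 1)=M_{\xi+\Delta}(p)+\Delta$. Hence $\mathbb E\,M_\xi(p+\Delta\mathbf 1)=\mathbb E\,M_\xi(p)+\Delta$ for every integer $\Delta$. Take $\Delta=\max_j(p_j'-p_j)$, so that $p'\le p+\Delta\mathbf 1$, and apply (i).

(iii) Suppose that Step 1 returns $x$ for a supported profile. Then $y([x-F,x+F])\ge(N-1)/N\ge1/2$. These intervals are disjoint for distinct $x$, so Step 1 accounts for at most $2|y|$ values.

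Call a cell *heavy* if $y(I)\ge\gamma:=(2\kappa+3)/N$. The core of a supported profile has mass at least $(N-1-2\kappa)/N=\gamma$, so every cell that the profile visits is heavy.

The heavy cells form a forest with at most $|y|/\gamma$ leaves. Partition it into *chains*: maximal descending paths in which every cell except the last has exactly one heavy child. Each chain ends at a leaf or at a branching cell, so there are at most $2|y|/\gamma$ chains.

Fix a chain $I_1\supset\dots\supset I_m$. A *left cell* is a cell of the chain whose successor in the chain is its left child. Along the chain, the midpoints of the left cells decrease, and they all lie to the right of $I_m$. The numbers of left steps from the root to these cells are consecutive integers.

Suppose that a supported profile $p$ stops at a left cell $J$, and let $I$ be an earlier left cell. The profile went left at $I$ and did not go left at $J$. So $p^+_{r^+(I)}<s_I$ and $p^+_{r^+(J)}\ge s_J$, and therefore
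$$N\,y([s_J,s_I))\ \ge\ r^+(I)-r^+(J).\tag{EC.1}$$

Let $J_1\supset\dots\supset J_d$ be the left cells at which some supported profile stops. We claim that, for each $i<d$,
$$1\le r^+(J_{i+1})-r^+(J_i)+2N\,y([s_{J_{i+1}},s_{J_i})).\tag{EC.2}$$
There are three cases.

- If $r^+(J_{i+1})>r^+(J_i)$, the claim is immediate.
- If $r^+(J_{i+1})<r^+(J_i)$, it follows from (EC.1).
- If the two values are equal, note that between two positive integers with the same value of val there is one with a larger value. So some left cell $I$ between $J_i$ and $J_{i+1}$ has $r^+(I)>r^+(J_{i+1})$. Apply (EC.1) to $I$ and $J_{i+1}$.

Summing (EC.2) gives $d\le1+\kappa+2Ny(U)$, where $U$ is the part of $I_1\setminus I_m$ to the right of $I_m$. The mirror argument bounds the stops at cells followed by their right child, using the part to the left of $I_m$.

Counting $I_m$ itself, the chain contributes at most $2\kappa+3+2Ny(I_1\setminus I_m)$ values. The sets $I_1\setminus I_m$ of different chains are disjoint. The total number of values is thus at most
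$$2|y|+(2|y|/\gamma)(2\kappa+3)+2N|y|=(4N+2)|y|.\qquad\square$$

### EC.1.4. Proofs of Theorem 1 and Corollary 1

Let $X^k_0\le\dots\le X^k_{\eta+1}$ be the random sequence (3) in the solution of $\mathrm{LP}_\varphi$. Define profiles for the two constant end terms as well. Each $X^k_n$ lies in a window of length at most $F$, so all the vectors $p^{k,n}$ are profiles, and $p^{k,n}\le p^{k,n+1}$. By Lemma 2(i), the rounded times satisfy (3).

For the holding cost, $\mathbb E_\theta\sum_jp_j^{k,n}=N\int_0^1Q^k_n=N\,\mathbb E X^k_n$. By Lemma 2(ii), the expected rounded waiting time between positions $n$ and $n+1$ is at most
$$\mathbb E_\theta\sum_j\big(p_j^{k,n+1}-p_j^{k,n}\big)=N\,\mathbb E[X^k_{n+1}-X_n^k].$$
The expected holding cost thus grows by a factor of at most $N$, whatever the rates.

For the fixed cost, quantiles satisfy $\Pr[Q(\theta_1)\le X\le Q(\theta_2)]\ge\theta_2-\theta_1$. By the linking constraints, $y_b$ therefore supports every profile on lane $b$. By Lemma 2(iii), the lane has at most $(4N+2)|y_b|$ departure times. The number of vehicles is at most this number plus the total load divided by the capacity. The latter term is at most $|y_b|$ by (2). Merging the lanes of an arc cannot increase the number of vehicles.

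The expected cost is therefore at most $(4N+3)\mathrm{LP}_\varphi$. Since $D\le2\log F$, we have $4N+3=16\kappa+19\le\rho(F)$. Lemma 1 gives $\mathrm{LP}_\varphi\le\bar\sigma\,\mathrm{LP}\le\bar\sigma\,\mathrm{OPT}$.

Algorithm 1 takes $O(\log F)$ steps. The profiles change at only polynomially many values of $\theta$, so one can try all cases and keep the cheapest result instead of sampling a real number. This proves Theorem 1.

For Corollary 1, let $X^k$ be a random pair consisting of a route and a schedule, and charge its expected flow cost. Include the reduced windows of all candidate routes in $E$. As in Lemma 1, the lane LP is solvable in polynomial time and has value at most $\bar\sigma\,\mathrm{OPT}$.

Each commodity has a route of probability at least $1/m$. Condition on that route, and multiply $y$ by $m$. This gives a fractional solution with designated routes and at most $m$ times the cost. Round it as above. □

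### EC.1.5. Proof of Theorem 2

By Theorem 1, $\mathrm{OPT}\le\rho(F)\mathrm{LP}_\varphi$ for every $\varphi$. Averaging over an optimal distribution of timetables and applying Lemma 1 gives the upper bound.

For the lower bound, write $\sigma=\sigma(\mathcal P)$. There are finitely many vectors $(\nu_a(\varphi))_a$. By the minimax theorem, there are costs $f_a\ge0$ on the arcs of the routes such that $\sum_af_a=1$ and $\sum_af_a\nu_a(\varphi)\ge\sigma$ for every $\varphi$.

For each route $P$, create a commodity with demand 1 and window $[0,\tau(P)+F]$. Its holding rate is 0 at the two ends of $P$ and $\sigma$ elsewhere. Capacities are $|\mathcal P|$ and flow costs are zero.

An integer solution that waits at an intermediate terminal pays at least $\sigma$. Any other integer solution is a timetable, and also pays at least $\sigma$.

In the relaxation, let each commodity start uniformly in $\{0,\dots,F\}$ and never wait en route. All departures lie in $\{0,\dots,2F\}$, so setting $y_a(t)=1/(F+1)$ on this set is feasible. Hence $\mathrm{LP}\le2$. The linking constraints give $\mathrm{LP}\ge1$. □

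### EC.1.6. Proof of Proposition 2

(i) Take an optimal solution of (1)–(2). On arc $a$, allow a departure at each time $t$ at which $\lfloor L\sum_{t'\le t}y_a(t')\rfloor$ increases. There are at most $L|y_a|$ such times, and every interval of $y_a$-mass at least $1/L$ contains one.

Let $Q_n$ be the quantile function of a commodity's departure time on leg $n$, with $Q_n(0)$ the least point of the support. The interval $[Q_n((n-1)/L),Q_n(n/L)]$ has mass at least $1/L$, so we can choose an allowed time in it. The chosen times form a schedule, because $Q_n(n/L)+\tau_{a_n}\le Q_{n+1}(n/L)$. As in §EC.1.4, capacities add at most $|y_a|$ vehicles.

(ii) Take $n$ inbound and $n$ outbound arcs, pairwise disjoint and with travel time 1. Join the head of inbound arc $i$ to the tail of outbound arc $j$ by an arc with travel time $\tau_{ij}\in\{1,\dots,J\}$, where $J=n^8+1$. This gives $n^2$ routes, each of length at most $n^8+3$.

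A timetable defines a bipartite graph. Its vertices are the lanes of the $2n$ inbound and outbound arcs, and its edges are the routes. The phases at the ends of edge $(i,j)$ differ by $\tau_{ij}+1$. So the graph and the travel times on a spanning forest determine the whole matrix $(\tau_{ij})$.

There are at most $(n^2)^{2n^2}$ such graphs with at most $n^2/2$ vertices. Hence at most $n^{4n^2}J^{n^2/2}<J^{n^2}$ matrices admit a timetable with at most $n^2/2$ of these lanes. For any other matrix, averaging over the $2n$ arcs gives $\sigma\ge n/4$. Now apply Theorem 2. □

### EC.1.7. Proof of Lemma 3

*Construction.* Let $\lambda=2|Z|T$. List all the groups $\lambda$ times in succession, obtaining a sequence $G_1,G_2,\dots$ made of $\lambda$ *layers*.

The terminals are positive integers. For each $i$ there is an arc $a_i=(2i-1,2i)$ with fixed cost $f_{G_i}/\lambda$. For $i<i'$ there is a free connector $(2i,2i'-1)$. Each travel time is the difference of the endpoints. Proposition 1(i) gives a timetable of width 1, and we work in its reduced times.

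An *itinerary* is a sequence $(i_1,z_1),\dots,(i_d,z_d)$ with
$$i_1<\dots<i_d,\qquad z_1\preceq\dots\preceq z_d,\qquad z_j\in G_{i_j}.$$
For each itinerary with $d\le T+2$, create a commodity of demand 1 and reduced window $[e_{z_1},l_{z_d}]$. Its route consists of $a_{i_1},\dots,a_{i_d}$ and the connectors between them. Capacities equal $|\mathcal K|$, and all other costs are zero. For fixed $T$, the size is polynomial.

*Upper bounds.* Given a timing $M$, use $a_{i_j}$ and the connector after it at time $M(z_j)$. This shows that $\mathrm{OPT}\le\mathrm{OPT}_B$. The same assignment for a random timing gives the bound on LP.

*Lower bound.* Let $S_i\subseteq[0,T]$ be the set of departure times on $a_i$ in an optimal solution. For an itinerary of any length, define greedy times by
$$t_0=e_{z_1},\qquad t_j=\min\{t\in S_{i_j}:t\ge t_{j-1}\},$$
where $\min\emptyset=\infty$.

We claim that $t_d\le l_{z_d}$. Consider a shortest counterexample. The times $t_1,\dots,t_{d-1}$ are finite. They are strictly increasing, since an entry $j\ge2$ with $t_j=t_{j-1}$ could be deleted. So $d\le T+2$, and the itinerary is a commodity. Its schedule is at least the greedy times and meets its deadline, which is a contradiction.

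For $i\ge0$, let $A_i(z)$ be the maximum of $e_z$ and of the values $t_d$ over all itineraries with $i_d\le i$ and $z_d\preceq z$. By the claim and the monotonicity of the windows, each $A_i$ is a timing. Clearly $A_i\ge A_{i-1}$.

Let $z\in G_i$. Append $(i,z)$ to an itinerary that attains $A_{i-1}(z)$, or use $(i,z)$ alone if $A_{i-1}(z)=e_z$. This gives
$$A_i(z)\ge\min\{t\in S_i:t\ge A_{i-1}(z)\}.$$
Hence $A_i=A_{i-1}$ implies $A_i(G_i)\subseteq S_i$.

The integer $\sum_zA_i(z)$ increases at most $|Z|T$ times, so at least $\lambda/2$ layers contain no increase. Throughout such a layer a single timing $A$ satisfies $A(G_i)\subseteq S_i$, and the layer costs at least $\mathrm{OPT}_B/\lambda$. □

### EC.1.8. Proof of Lemma 4

Call $\omega$ *good* if it satisfies two conditions.

(a) $\omega_0>\omega_1>\dots>\omega_D$.

(b) Let $M$ be one of the rules, let $0\le j<D$, and let $z$ have all its coordinates in $\{\omega,\omega_{j+1},\dots,\omega_D\}$. Let $z^j$ be $z$ with every $\omega$ replaced by $\omega_j$. Then $M(z)\ge\omega_{j+1}$ implies $M(z^j)\ge\omega_{j+1}$.

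Condition (a) fails only if some base-$B$ digit of $\omega$ is zero, which has probability at most $D/B$.

For (b), fix $M$, $j$ and a pattern $\chi:R\to\{0,j+1,\dots,D\}$, and condition on $\omega_{j+1}$. Let $z[t]$ have coordinate $t$ where $\chi(r)=0$, and coordinate $\omega_{\chi(r)}$ elsewhere. Then $M(z[t])$ is nondecreasing in $t$.

Let $t^*$ be the least $t\in[\omega_{j+1},\omega_{j+1}+B^{j+1})$ with $M(z[t])\ge\omega_{j+1}$. A violation requires that $t^*$ exists and that $\omega_j<t^*\le\omega$. This determines digit $j$ of $\omega$, so it has probability at most $1/B$.

A union bound shows that $\omega$ fails to be good with probability at most $(D+mD(D+1)^{|R|})/B\le1/4$.

(i) Suppose that a proposal $z'$ at step $i$ would close every remaining coordinate. Then $M(z')\le\max_rz'_r\le s_i$. Since $\beta_i-1>\alpha_i$, condition (a) gives $s_i<\omega_{\alpha_i}$. So the proposal is rejected.

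(ii) Let $U_i=[\omega_{\beta_i},\omega_{\alpha_i})$. These intervals are nested, and the two possible values of $U_{i+1}$ are disjoint.

At the start of step $i$, the current vector satisfies $M(z)\ge\omega_{\alpha_i}$. This holds initially, and it persists because $\omega_{\alpha_i}$ is nonincreasing in $i$.

Earlier rungs have the form $\omega_{j'}$ with $j'\ge\beta_i$. So (b) applies with $j=\beta_i-1$. Since $z'\ge z^j$, it gives $M(z')\ge\omega_{\beta_i}$. Hence the value of a rejected proposal lies in $U_i$.

At each step with a rejection, take the value of the first play that is rejected. This value does not depend on coin $i$, so with conditional probability at least $1/2$ it lies in $U_i\setminus U_{i+1}$. These sets are pairwise disjoint, which proves (ii). □

### EC.1.9. Proof of Theorem 3

Take $|R|=g$, $n=2g$ and $m=1$. The jobs are the vectors of $\{0,\dots,T\}^R$, so timings are rules.

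Each outcome of the ladder defines a group, weighted by its probability. The group contains the vectors obtained from $\omega\mathbf 1$ by lowering some coordinates to rungs, with each step used at most once.

Let $X(z)=z_r$ for a uniformly random $r\in R$. This is a random timing. For $z$ in a group,
$$\Pr[X(z)=t]\le\mathbb 1[t=\omega]+|\{i:s_i=t\}|/g.$$
The fractional cost is therefore at most $1+n/g=3$.

Against any rule, propose one open coordinate at each step, as long as one exists. All proposals belong to the group. For good $\omega$, Lemma 4(i) allows at most $g-1$ acceptances, so there are at least $g+1$ rejections. By Lemma 4(ii), $\mathrm{OPT}_B\ge\frac34\cdot\frac12(g+1)$.

Lemma 3 now gives an instance with $\mathrm{OPT}/\mathrm{LP}\ge(g+1)/16$. Given $F$, take the largest $g$ with $T\le F$. Applying (4) to $g+1$ gives $\log\log F\le2g+O(\log g)$. □

### EC.1.10. Proof of Theorem 4

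*Label Cover.* An instance is a regular bipartite graph with sides $V$ and $W$, label sets $R$ and $R'$, and a map $\pi_{vw}:R\to R'$ for each edge. Here regular means that degrees are equal within each side. A labeling satisfies the edge $vw$ if $\pi_{vw}$ maps the label of $v$ to the label of $w$.

We use the following result (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). For each $\varepsilon\in(0,1/2]$, with fixed label sets of size $\varepsilon^{-O(1)}$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\varepsilon$ fraction of the edges.

Fix an integer $g\ge2$, and set $m=2g$ and $\varepsilon=1/(8g^4)$. Regard $R$ and $R'$ as subsets of $\{1,\dots,\Sigma\}$, where $\Sigma=g^{O(1)}$. Let $b=\lfloor2\log\Sigma\rfloor+1$.

*A set system.* We need sets $C_1,\dots,C_\Sigma\subseteq\{1,\dots,8gb\}$, each of size $b$, such that
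$$\text{the union of any }g\text{ of them has at least }gb/2\text{ elements.}\tag{EC.3}$$
Split the ground set into $b$ parts of size $8g$, and let each $C_r$ take an independent uniform element from each part. Fix $g$ labels, and reveal their $gb$ choices in turn. Each choice repeats an earlier one with conditional probability at most $1/8$.

The probability of at least $gb/2$ repeats is thus at most $2^{gb}8^{-gb/2}<\Sigma^{-g}$. By a union bound, the sets exist. Their size is constant, so they can be found by enumeration.

*The batching instance.* Use a ladder with $n=16mgb$ steps, divided into $2m$ blocks of $8gb$ positions. The jobs are the pairs $(v,z)\in V\times\{0,\dots,T\}^R$. They have the windows and order of §5.2 for each $v$, and jobs with different $v$ are incomparable. A timing is then a family of rules $(M_v)_{v\in V}$.

Draw a uniform $w\in W$, independent uniform neighbors $v_1,\dots,v_m$ of $w$, and an independent ladder. For $j\le m$, coordinate $r\in R$ is *offered to $j$* at the following steps:

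- the positions $C_r$ of block $j$;
- the positions $C_{\pi_{v_jw}(r)}$ of each of the blocks $m+1,\dots,2m$.

This outcome defines a group, weighted by its probability. The group contains every $(v_j,z)$ in which each $z_r$ is either $\omega$ or the rung of a step at which $r$ is offered to $j$. For fixed $g$, there are polynomially many jobs and groups.

*Satisfiable instances.* Let $M_v(z)$ be the coordinate of $z$ indexed by the label of $v$ in a satisfying labeling. On a group, this timing uses the time $\omega$ and at most $b$ rungs in each block. For the last $m$ blocks, this is because the labels of all the $v_j$ project to the label of $w$. Hence
$$\mathrm{OPT}_B\le1+2mb\le3mb.$$

*Instances of value at most $\varepsilon$.* Fix any timing. Play $j$ runs against $M_{v_j}$, and at each step it chooses all open coordinates offered to $j$. All proposals lie in the group.

Let $O_j$ be the set of coordinates open in play $j$ after block $j$. It depends only on the ladder, on $j$ and on $v_j$, and not on $w$. We write $O_j(v)$ for this set when $v_j=v$. Plays $j\ne j'$ *collide* if $|O_j|,|O_{j'}|<g$ and $\pi_{v_jw}(O_j)$ meets $\pi_{v_{j'}w}(O_{j'})$.

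Fix the ladder and a pair $j\ne j'$, and consider the following random labeling. Label each $v$ by a uniform element of $O_j(v)$. Label each $w$ by choosing a uniform neighbor $v'$ and projecting a uniform element of $O_{j'}(v')$. Use arbitrary labels when these sets are empty.

The expected fraction of satisfied edges is at least the collision probability divided by $g^2$. So the pair collides with probability at most $g^2\varepsilon$. Some pair collides with probability at most $\binom m2g^2\varepsilon\le1/4$. Therefore, with probability at least $1/2$, there is no collision and $\omega$ is good for $M_{v_1},\dots,M_{v_m}$.

We claim that in this event at least $g^2b/2$ steps have a rejection. Suppose not, and call a block *quiet* if fewer than $gb/2$ of its steps have a rejection. Then fewer than $g$ blocks are not quiet. So more than $g$ of the first $m$ blocks are quiet, and at least one of the last $m$ blocks is quiet.

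By (EC.3), in a quiet block there are fewer than $g$ labels $r$ such that every position of $C_r$ has a rejection. Also, a coordinate that is offered at a step stays open only if that step has a rejection. It follows that $|O_j|<g$ for every quiet block $j\le m$.

Fix a quiet block among the last $m$. Let $O'\subseteq R'$ contain the labels $r$ for which every position of $C_r$ in this block has a rejection, so that $|O'|<g$.

By Lemma 4(i), each play $j$ keeps some coordinate $r_j$ open to the end. Then $r_j\in O_j$ and $\pi_{v_jw}(r_j)\in O'$. More than $g$ plays $j$ have a quiet block $j$, so two of them have the same projected label. These two plays collide, which proves the claim.

By Lemma 4(ii), $\mathrm{OPT}_B\ge\frac12\cdot\frac12\cdot g^2b/2=mgb/16$.

*Conclusion.* After the conversion of Lemma 3, the two cases give $\mathrm{OPT}\le3mb$ and $\mathrm{OPT}\ge mgb/32$. Approximation within any factor below $g/96$ is therefore NP-hard at flexibility $T$.

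Since $n=32g^2b$ and $b=O(\log g)$, inequality (4) gives $\log\log T=O(g^2\log g)$. The largest $g$ with $T\le F$ thus satisfies $g=\Omega\big(\sqrt{\log\log F/\log\log\log F}\big)$. □
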